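\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf On/off switching of the tail current selects every\\ symmetric attractor of a cross coupled controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A cross coupled controller and its plant may sustain several rhythms. We ask whether one can choose among them just by turning the current source on and off. For the Lur'e model of the circuit, with a stable minimal linear part of any order, we prove that finitely many switchings take any nonzero state into the basin of any symmetric attractor with a dense orbit. If the circuit is strictly $2$-dominant, asymmetric attractors can be selected too, up to sign. In both cases one open loop sequence succeeds with probability arbitrarily close to one, for any given density of initial states. A third order passive example shows that asymmetric attractors can otherwise be out of reach.
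\end{abstract}

\section{Introduction}
Che, Chaffey and Forni \cite{che} use the cross coupled pair, XCP, as an analog controller that makes a passive plant oscillate, with robotic locomotion in mind. Their design fixes a linear network and a constant tail current $I$, and certifies oscillations by dominance theory \cite{forni}. Once the circuit is built, the current is the one parameter that is easy to change.

An oscillator with several resonances can have several stable rhythms at the same bias \cite{vdp,edson}. A Lur'e system can also have hidden attractors, which are never reached from the vicinity of an equilibrium \cite{leonov}. This raises a question about the controller of \cite{che}: \emph{which of its rhythms can be selected by switching the tail current between $0$ and $I$?} The switch is a poor actuator. It acts equally on the two halves of the circuit, it cannot draw energy from the network, and it cannot raise the gain above its nominal value.

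Known ways of moving between attractors use pulses, parameter modulation or noise; see the survey \cite{pisarchik}. Recent studies consider an input at the target frequency \cite{hydra} and activated switching between limit cycles \cite{margiani}. These methods are mostly developed for particular models. The general theory of control sets \cite{colonius} gives regions of controllability around recurrent motions, but does not by itself say which regions can be reached from which. We know of no earlier result that guarantees access to every symmetric attractor for a class of oscillators of arbitrary order.

We prove three results for the Lur'e model of the circuit, with a stable and minimal linear part. Attractors are understood to have a dense orbit, and may be periodic, quasiperiodic or chaotic.
\begin{enumerate}
\item The basin of every attractor that is symmetric under $x\mapsto-x$ can be reached from every nonzero state (Theorem \ref{th:sym}). There is no small parameter and no dominance assumption.
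\item In a strictly $2$-dominant circuit, the same holds for every attractor, up to sign (Theorem \ref{th:dom}).
\item For a passive network and the square law XCP, no measurement is needed. Given a density of initial states, one switching sequence succeeds with probability as close to one as desired (Theorem \ref{th:open}).
\end{enumerate}
The key observation is that \emph{half the difference of two trajectories of the circuit is a trajectory of the same circuit at reduced duty cycle}. Stability of an attractor gives the switch access to its chords, and half a diameter of a symmetric attractor is a point of the attractor. We combine this observation with local arguments from control set theory \cite{colonius}, and with the comparison of a trajectory with its own time shifts, familiar from monotone systems \cite{hirsch,sanchez}.

Section \ref{sec:model} sets up the model. Sections \ref{sec:sym}, \ref{sec:dom} and \ref{sec:open} prove the three results in turn. Section \ref{sec:ex} gives a passive circuit with an attractor that cannot be selected.

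\section{The switched cross coupled controller}\label{sec:model}
In the model of \cite{che}, a controller impedance $C(s)$ and a plant admittance $P(s)$ form the network
\[
G(s)=\frac{C(s)}{1+2P(s)C(s)}=c\,(s-A)^{-1}b .
\]
Its output is the differential voltage $v=cx$, where $x\in\mathbb R^n$. Its input is the differential current of the XCP,
\begin{equation}\label{eq:phi}
\varphi(v)=\begin{cases}
\sqrt{k_nI}\,v\sqrt{1-\frac{k_nv^2}{4I}}, & |v|\le\sqrt{2I/k_n},\\
I\,\mathrm{sgn}(v), & \text{otherwise},
\end{cases}
\end{equation}
where $k_n$ is the transistor gain. This current vanishes when the source is off. The switched circuit is therefore
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad u=\sigma(t)\,\varphi(cx).
\end{equation}
We assume throughout that
\begin{itemize}
\item[(A1)] $(A,b,c)$ is minimal and $A$ is Hurwitz;
\item[(A2)] $\varphi$ is odd, bounded and $C^1$, $\varphi'$ is nonincreasing on $[0,\infty)$, and $\varphi'(v)<K:=\varphi'(0)$ for $v\ne0$.
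\end{itemize}
For a passive plant and the RLC or RC controllers of \cite{che}, $G$ is stable and strictly proper, so (A1) only excludes cancelled modes. Both \eqref{eq:phi} and $\tanh$ satisfy (A2). Note that (A2) implies $\varphi'\ge0$ and
\begin{equation}\label{eq:concave}
0<\alpha\varphi(v)<\varphi(\alpha v)\qquad(v>0,\ 0<\alpha<1).
\end{equation}

A trajectory with $\sigma\equiv1$ is called \emph{free}. We write $x^t$ for the free trajectory through $x$.

\begin{definition}
An \emph{attractor} is a compact invariant set $\Lambda$ of the free flow such that $\Lambda$ is the $\omega$-limit set of some $p\in\Lambda$, and the basin
$\mathcal B(\Lambda)=\{x:\mathrm{dist}(x^t,\Lambda)\to0\}$
is a neighborhood of $\Lambda$. It is \emph{symmetric} if $\Lambda=-\Lambda$. $\hfill\lrcorner$
\end{definition}

Basins are open. A limit cycle of least period $T$ is symmetric exactly when $v(t+T/2)=-v(t)$, that is, when the two transistors take equal turns.

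\begin{definition}
A \emph{word} is a signal $\sigma:[0,T]\to\{0,1\}$ with finitely many switchings. An attractor $\Lambda$ is \emph{selectable} if every $x\neq0$ is taken by some word into $\mathcal B(\Lambda)\cup\mathcal B(-\Lambda)$. $\hfill\lrcorner$
\end{definition}

After the word, the source is left on. The state $x=0$ must be excluded because no signal moves it. If $\{0\}$ is an attractor, it is selected by switching off for long enough.

We will work with \emph{duty signals}, that is, measurable functions $\sigma:[0,T]\to[0,1]$. The corresponding solutions of \eqref{eq:sys} are \emph{controlled trajectories}, and $x(0)\mapsto x(T)$ is the \emph{end map} of $\sigma$. We write $x\rightsquigarrow y$ if a controlled trajectory leads from $x$ to $y$. Standard pulse width modulation converts duty signals into words.

\begin{proposition}\label{pr:pwm}
The end map of a duty signal is a limit of end maps of words, uniformly on compact sets.
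\end{proposition}
\begin{proof}
Take words $\sigma_j\to\sigma$ weak-$*$ in $L^\infty$. By Gronwall's inequality, the distance between the solutions from a given point is at most a constant times $\sup_t|\int_0^t(\sigma_j-\sigma)\varphi(cx)|$, which tends to zero. The end maps have a common Lipschitz constant, so the convergence is uniform on compact sets.
\end{proof}

\section{Selection of symmetric attractors}\label{sec:sym}
\subsection{Half differences and reversible states}
A controlled trajectory is \emph{strict} if, on some time interval, $cx\ne0$ and $\sigma$ stays in a compact subset of $(0,1)$.

\begin{proposition}[Half differences]\label{pr:half}
For all $x,y\in\mathbb R^n$ and $0<\alpha\le1$, the curve
\begin{equation}\label{eq:half}
z(t)=\tfrac{\alpha}{2}\,(x^t-y^t)
\end{equation}
is a controlled trajectory. If $\alpha<1$, it is strict on every interval containing a time at which $\varphi(cx^t)\ne\varphi(cy^t)$.
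\end{proposition}
\begin{proof}
Put $v_1=cx^t$ and $v_2=cy^t$. Then $\dot z=Az+bu$ with $u=\frac\alpha2(\varphi(v_1)-\varphi(v_2))$. Suppose that $h=(v_1-v_2)/2>0$. Since $\varphi'$ is even and nonincreasing in $|v|$, its integral over an interval of length $2h$ is largest when the interval is centered at zero. Hence
\[
0\le u=\frac\alpha2\int_{v_2}^{v_1}\varphi'\le\alpha\varphi(h)\le\varphi(\alpha h)=\varphi(cz).
\]
The last inequality is strict for $\alpha<1$, by \eqref{eq:concave}. The case $h<0$ is symmetric, and $u=0$ when $h=0$. Take $\sigma=u/\varphi(cz)$ where $cz\ne0$, and $\sigma=0$ elsewhere. Strictness follows from the continuity of $u$ and $z$.
\end{proof}

The choice $y=-x$ shows that $\alpha x^t$ is a controlled trajectory too.

\begin{proposition}\label{pr:local}
If a strict trajectory leads from $x_0$ to $x_1$, then strict trajectories lead from every point near $x_0$ to every point near $x_1$.
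\end{proposition}
\begin{proof}
Let $[t_1,t_2]$ be an interval as in the definition of strictness. Apply the original duty signal forward from the new initial point until $t_1$, and backward from the new final point until $t_2$. The resulting states are close to $x(t_1)$ and $x(t_2)$. Since $(A,b)$ is controllable, they are joined by a solution of $\dot y=Ay+b(u+\delta u)$ with $\delta u$ and $y-x$ uniformly small. The duty signal $(u+\delta u)/\varphi(cy)$ then stays in a compact subset of $(0,1)$.
\end{proof}

We call a state \emph{reversible} if a strict trajectory leads from it to itself. By Proposition \ref{pr:local}, such a state has a neighborhood in which every point can be steered to every other. It follows that \emph{all points of a connected set of reversible states can be steered to one another}.

Fix an attractor $\Lambda\ne\{0\}$ and a point $p\in\Lambda$ whose $\omega$-limit set is $\Lambda$. If $p$ is not an equilibrium, let $T_p$ be its least period, with $T_p=\infty$ if it is not periodic, and define the set of scaled chords
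\[
D=\{\tfrac14(p^{s+\tau}-p^s):\ s\in\mathbb R,\ 0<\tau<T_p\}.
\]
This set is connected and does not contain $0$. Since every forward half of the orbit of $p$ is dense in $\Lambda$,
\begin{equation}\label{eq:closure}
\tfrac14(q_1-q_2)\in\overline D\qquad\text{for all }q_1,q_2\in\Lambda .
\end{equation}

\begin{proposition}\label{pr:rev}
The states $\alpha p$, $0<\alpha<1$, are reversible. If $p$ is not an equilibrium, so are all states in $D$.
\end{proposition}
\begin{proof}
Each of these states is $z(0)\ne0$ for a curve \eqref{eq:half} with $\alpha<1$ and with $(x,y)=(p,-p)$ or $(p^{s+\tau},p^s)$. The curve is bounded on $\mathbb R$. Its input cannot vanish on all of $(-\infty,0]$, for then $z(0)=e^{At}z(-t)\to0$ as $t\to\infty$. So $z$ is strict on some interval $[-T,0]$.

Choose $t_j\to\infty$ with $p^{t_j}\to p$. Then $z(t_j-T)\to z(-T)$. For large $j$, follow $z$ from $z(0)$ to $z(t_j-T)$, and return to $z(0)$ by Proposition \ref{pr:local}.
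\end{proof}

\subsection{Reaching the attractor}
So far we have used only the recurrence of $p$. The next step uses the fact that $\Lambda$ attracts its neighbors.

\begin{proposition}\label{pr:entry}
If $p$ is not an equilibrium, then $x\rightsquigarrow d$ for all $x\ne0$ and $d\in D$.
\end{proposition}
\begin{proof}
Apply $\sigma=1/2$ from $x$. By observability, the output is not identically zero, so the trajectory is strict. Thus all points of some ball can be reached from $x$. Switching off multiplies this ball by $e^{At}$. Hence all points of a nonempty open set $B$ can be reached, with $B$ so close to the origin that $p+4B\subset\mathcal B(\Lambda)$.

Choose $y\in p+4B$, and $\tau\in(0,T_p)$ so small that $(y-p^\tau)/4\in B$. The controlled trajectories
\[
\tfrac14(y^t-p^t)\qquad\text{and}\qquad\tfrac14(y^t-p^{t+\tau})
\]
both start in $B$. Their difference $\frac14(p^{t+\tau}-p^t)$ does not tend to zero, because $p$ is recurrent and $p^\tau\ne p$. So one of them does not tend to zero. Neither does its input, since $A$ is Hurwitz. As $y^t$ approaches $\Lambda$, this trajectory accumulates at a point
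\[
\tfrac14(q_1-q_2),\qquad q_1,q_2\in\Lambda,\quad\varphi(cq_1)\ne\varphi(cq_2).
\]
The trajectory $\frac14(q_1^t-q_2^t)$, $0\le t\le1$, is strict by Proposition \ref{pr:half}. By Proposition \ref{pr:local}, a whole neighborhood of its endpoint can be reached from $x$. This neighborhood meets $D$, by \eqref{eq:closure}. Finally, $D$ is a connected set of reversible states.
\end{proof}

\begin{theorem}\label{th:sym}
Under (A1) and (A2), every symmetric attractor is selectable. $\hfill\lrcorner$
\end{theorem}
\begin{proof}
Let $\Lambda=-\Lambda\ne\{0\}$. Then $p$ is not an equilibrium, and $p/2=\frac14(p-(-p))$ lies in $\overline D$. Since $p/2$ is reversible, $d\rightsquigarrow p/2$ for some $d\in D$. Propositions \ref{pr:rev} and \ref{pr:entry} give
\[
x\rightsquigarrow d\rightsquigarrow p/2\rightsquigarrow\alpha p
\]
for all $x\ne0$ and $0<\alpha<1$. For $\alpha$ near one, $\alpha p$ lies in the open set $\mathcal B(\Lambda)$. Proposition \ref{pr:pwm} supplies the word.
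\end{proof}

In particular, the switch can move the circuit from any symmetric rhythm to any other. It can also start a hidden symmetric oscillation from an arbitrarily small nonzero state, even if the origin is stable in both positions of the switch. Passivity was not used, so Theorem \ref{th:sym} covers every Lur'e system satisfying (A1) and (A2). Some condition on the shape of $\varphi$ is needed: with a dead zone, all small states decay whatever the switch does.

\section{Selection in $2$-dominant circuits}\label{sec:dom}
For the circuit \eqref{eq:sys} with $\sigma\equiv1$, strict $2$-dominance with rate $\lambda\ge0$ \cite{forni} means that
\begin{equation}\label{eq:lmi}
(A+kbc)^TQ+Q(A+kbc)+2\lambda Q<0,\quad 0\le k\le K,
\end{equation}
for a symmetric matrix $Q$ with two negative and $n-2$ positive eigenvalues. This is the property certified by the inverse circle criterion of \cite{che}. We show that it removes the need for symmetry.

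The proof uses the small signal model
\begin{equation}\label{eq:lin}
\dot y=(A+k(t)\,bc)\,y .
\end{equation}
A \emph{gain} is a measurable function $k:[0,T]\to[0,K]$. We write $\Phi(t,s)$ for the transition matrix of \eqref{eq:lin}, and $M_k=\Phi(T,0)$. A gain is \emph{strict} if it stays in a compact subset of $(0,K)$ on some interval. Every controlled trajectory solves \eqref{eq:lin} with $k=\sigma\varphi(cx)/(cx)$, read as $\sigma K$ where $cx=0$. Strict trajectories give strict gains.

\begin{proposition}\label{pr:small}
Suppose that a strict gain takes $y_0\ne0$ to $y_1$ in \eqref{eq:lin}. Then
\begin{enumerate}
\item strict gains take every point near $y_0$ to every point near $y_1$;
\item $\varepsilon y\rightsquigarrow\varepsilon y_1$ for all $y$ near $y_0$ and all small $\varepsilon>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
By observability, the output vanishes on no interval. So 1) is Proposition \ref{pr:local} with $\varphi(v)$ replaced by $Kv$ and $\sigma=k/K$. For 2), the substitution $x=\varepsilon y$ replaces $\varphi$ in \eqref{eq:sys} by $\varphi(\varepsilon v)/\varepsilon$. This function is $K$-Lipschitz and tends to $Kv$ locally uniformly. The forward and backward arcs in the proof of Proposition \ref{pr:local} are therefore close to the linear trajectory, and the same correction joins them.
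\end{proof}

\begin{theorem}\label{th:dom}
Under (A1), (A2) and \eqref{eq:lmi}, every attractor is selectable. $\hfill\lrcorner$
\end{theorem}
\begin{proof}
Let $\Lambda\neq\{0\}$ and $p$ be as before. A \emph{direction} is a line through the origin. It suffices to show that strict gains take every direction to the direction of $p$. Indeed, switch off from $x\ne0$, and let $y_0$ be a limit point of $e^{At}x/|e^{At}x|$ as $t\to\infty$. Proposition \ref{pr:small} then gives $x\rightsquigarrow\pm\alpha p$ for some $\alpha\in(0,1)$ and one of the signs. Propositions \ref{pr:rev} and \ref{pr:pwm} complete the selection.

For a gain of duration $T$, \eqref{eq:lmi} gives $e^{2\lambda T}M_k^TQM_k<Q$. By the inertia theorem for this Stein inequality, $M_k$ has two eigenvalues of modulus greater than $e^{-\lambda T}$, and $n-2$ of modulus less than $e^{-\lambda T}$. We call the first two the \emph{leading pair}. The pair and its invariant plane vary continuously along paths of gains. Any gain can be joined linearly to the constant $K/2$, whose duration can then be changed. Hence any two gains are joined by a path whose intermediate gains are strict. The product of the leading pair never vanishes and is positive for constant gains, so it is always positive.

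Since $p/2$ is reversible, there is a strict gain $k_0$ with $M_{k_0}p=p$. If $p$ is an equilibrium, we take the constant $k_0=\varphi(cp)/(cp)\in(0,K)$. The leading pair of $M_{k_0}$ is $\{1,\mu\}$ with $\mu>0$. From any direction, Proposition \ref{pr:small} lets us reach an open set of directions. Repeating $k_0$ takes almost every direction towards an eigendirection for $\max\{1,\mu\}$. Moreover, by Proposition \ref{pr:small}, an eigendirection of a strict gain has a neighborhood whose directions can be steered to one another. This settles the case $\mu<1$.

Let $\mu\ge1$. We claim that there is a path of strict gains from $k_0$ along which the leading pair is real and distinct, until it coincides at the endpoint. For $\mu=1$ the path is trivial. For $\mu>1$ there are two cases.

If $p$ is not an equilibrium, Proposition \ref{pr:entry} gives $-d\rightsquigarrow d$ for $d\in D$. So some gain has $-1$ in its leading pair. Follow a path from $k_0$ to this gain. The pair stays positive as long as it is real and distinct. It must therefore coincide before the end, and we stop at the first coincidence.

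If $p$ is an equilibrium, decrease the constant gain from $k_0$ towards zero. The two rightmost eigenvalues of $A+kbc$ start at $0$ and at a positive number. The larger cannot cross zero, since $\det(A+kbc)=(1-kG(0))\det A$ vanishes only at $k_0$. As $A$ is Hurwitz, the two must meet at some $k>0$. This proves the claim.

Along the path, the two leading eigendirections trace two connected sets. Both accumulate on the set of leading eigendirections at the endpoint, which is a point or a projective line. The union of the three sets is connected, so its directions can be steered to one another. It contains the direction of $p$ and every eigendirection of $M_{k_0}$ for $\mu$.
\end{proof}

\section{Selection without measurements}\label{sec:open}
The words found so far depend on the initial state. At start-up this state is set by noise and is unknown. We now construct a signal that erases it, apart from its sign. In this section we also assume that
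\begin{itemize}
\item[(A3)] $cb\ne0$, and $\varphi$ is smooth near $0$ with $\varphi'''(0)<0$.
\end{itemize}
The first condition holds for every nonzero, strictly proper, passive $G$. The second holds for \eqref{eq:phi} and for $\tanh$.

\subsection{Aligning directions}
The following is a standard consequence of accessibility; compare \cite{brockett}.

\begin{proposition}\label{pr:prox}
There is a word whose gain $k=K\sigma$ has a matrix $S=M_k$ with a simple positive eigenvalue that is larger in modulus than all the others. For small $|\delta|$, the matrix $e^\delta S$ is also given by a word, with switching times smooth in $\delta$.
\end{proposition}
\begin{proof}
Choose coordinates in which $b$ and $c^T$ are multiples of $e_1$, and write $A=\left[\begin{smallmatrix}a&r\\ q&A_0\end{smallmatrix}\right]$. The Lie algebra generated by $A$ and $A+Kbc$ contains $E=e_1e_1^T$, $[E,A]$ and $[E,[E,A]]$. It therefore contains each of the blocks $r$, $q$ and $A_0$, completed with zeros. By minimality, $(A_0,q)$ is controllable and $(r,A_0)$ is observable. Brackets with the block $A_0$ thus give all $e_1e_j^T$ and $e_je_1^T$, and the algebra is $\mathfrak{gl}(n)$.

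By Krener's accessibility theorem \cite{krener}, the map from $n^2$ positive dwell times to the matrix of the word is then, for some switching pattern, a diffeomorphism from an open set onto an open set $O$ of matrices. Choose $R\in O$ with simple spectrum, whose eigenvalues of largest modulus are either one real number or one conjugate pair with argument in $\pi\mathbb Q$. For some $j$, the dominant eigenvalue of $R^j$ is positive and semisimple. The neighborhood $R^{j-1}O$ of $R^j$ therefore contains a matrix $S$ as required, together with $e^\delta S$ for small $|\delta|$.
\end{proof}

Let $\nu$ be the dominant eigenvalue of $S$, with right and left eigenvectors $\xi$ and $\ell$, where $\ell\xi=1$. Then
\begin{equation}\label{eq:S}
S^m=\nu^m(\xi\ell+E_m),\qquad E_m\to0 .
\end{equation}
Repeating $S$ aligns almost all small states, but leaves their amplitudes unknown.

\subsection{Equalizing amplitudes}
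Saturation lowers the effective gain of larger states. In a time-varying system, a lower gain need not mean slower growth. It does so to first order, however, when the gain maximizes growth. We will use such gains.

For gains $k:[0,T]\to[0,\kappa]$, define
\[
N_\kappa(T)=\max_k\|M_k\|,\qquad J_\kappa(T)=\max_k|\ell M_k\xi| .
\]
The maxima exist by weak-$*$ compactness and are continuous in $\kappa$. Since $N_\kappa$ is submultiplicative, the limit $\rho(\kappa)=\lim_{T\to\infty}T^{-1}\log N_\kappa(T)$ exists and $N_\kappa(T)\ge e^{\rho(\kappa)T}$. As $A$ is Hurwitz, we can fix $\kappa_0\in(0,K)$ with $\rho(\kappa_0)<0$. The next estimate is a form of Barabanov's bound for irreducible inclusions; see \cite{wirth}.

\begin{proposition}\label{pr:growth}
There is $\gamma>0$ such that, for all $\kappa\in[\kappa_0,K]$ and $\rho=\rho(\kappa)$,
\[
N_\kappa(T)\le\gamma e^{\rho T}\ \ (T\ge0),\quad J_\kappa(T)\ge\gamma^{-1}e^{\rho T}\ \ (T\ge2).
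\]
\end{proposition}
\begin{proof}
Let $y$ and $\zeta$ be a unit column and a unit row. For gains on $[0,1]$, the derivative of $\zeta M_ky$ at $k=0$ has kernel $(\zeta e^{A(1-t)}b)(ce^{At}y)$. By minimality, this is a product of two nonzero analytic functions. By compactness there is thus $\gamma_0>0$, independent of $y$ and $\zeta$, such that $|\zeta M_ky|\ge\gamma_0$ for some $k:[0,1]\to[0,\kappa_0]$.

Inserting such a gain between two maximizers gives
\[
N_\kappa(T+1+T')\ge\gamma_0N_\kappa(T)N_\kappa(T').
\]
Iteration yields $\gamma_0N_\kappa(T)\le e^{\rho(T+1)}$. Placing such gains before and after a maximizer gives $J_\kappa(T)\ge\gamma_0^2|\ell||\xi|N_\kappa(T-2)$. Both bounds follow, since $\rho$ is bounded on $[\kappa_0,K]$.
\end{proof}

\begin{proposition}\label{pr:collect}
Suppose that the circuit has an attractor other than $\{0\}$. Then there are a duty signal with end map $\Psi$, a state $x_*\ne0$ and a neighborhood $U$ of $0$ such that the iterates $\Psi^j(x)$ approach $\{x_*,-x_*\}$ for almost every $x\in U$.
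\end{proposition}
\begin{proof}
We construct an end map with a supercritical pitchfork at the origin. The constant $\gamma$ may be enlarged below, but it never depends on the parameters $m$ and $T$.

\emph{1) An extremal gain.} By Proposition \ref{pr:rev}, $p/2\rightsquigarrow3p/4$. So some $M_k$ has the eigenvalue $3/2$, and $\rho(K)>0$. Hence $J_{\kappa_0}(T)\to0$ and $J_K(T)\to\infty$. Given $m$, for every large $T$ there is $\kappa\in[\kappa_0,K]$ with $J_\kappa(T)=\nu^{-m}$. With $\rho=\rho(\kappa)$, Proposition \ref{pr:growth} gives
\begin{equation}\label{eq:rhoT}
\gamma^{-1}\le\nu^me^{\rho T}\le\gamma .
\end{equation}
In particular, $\rho\to0$ as $T\to\infty$ for fixed $m$.

Let $k$ attain $J_\kappa(T)$, and let $\varsigma$ be the sign of $\ell M_k\xi$. Put
\[
y_*(t)=\Phi(t,0)\xi,\qquad\zeta_*(t)=\varsigma\nu^m\ell\,\Phi(T,t).
\]
Then $\zeta_*y_*\equiv1$. Proposition \ref{pr:growth} and \eqref{eq:rhoT} bound both factors from above, and hence also from below:
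\begin{equation}\label{eq:bounds}
e^{-\rho t}|y_*(t)|,\ e^{\rho t}|\zeta_*(t)|\in[\gamma^{-1},\gamma],\quad0\le t\le T .
\end{equation}
The derivative of $\varsigma\nu^m\ell M_k\xi$ with respect to $k$ has kernel $(\zeta_*b)(cy_*)$. Lowering $k$ cannot increase this functional, so
\begin{equation}\label{eq:max}
k\,(\zeta_*b)(cy_*)\ge0\quad\text{almost everywhere.}
\end{equation}

\emph{2) A uniform lower bound.} Fix $L$ with $\|e^{AL}\|<(e\gamma)^{-2}$. From now on, $T$ is a multiple of $L$ so large that $|\rho|L\le1$. We claim that
\begin{equation}\label{eq:window}
\int_{t_0}^{t_0+L}k\,(\zeta_*b)(cy_*)^3\,dt\ge\gamma_1e^{2\rho t_0}
\end{equation}
for $0\le t_0\le T-L$, with $\gamma_1>0$ independent of $m$, $T$ and $t_0$.

Suppose not. Shift the offending intervals to $[0,L]$, and multiply $y_*$ by $e^{-\rho t_0}$ and $\zeta_*$ by $e^{\rho t_0}$. Along a subsequence, the gains converge weak-$*$ and the solutions converge uniformly. The limit consists of a gain $k$, a solution $y$ and an adjoint solution $\zeta$, with $|y|$ and $|\zeta|$ in $[(e\gamma)^{-1},e\gamma]$. By \eqref{eq:max}, it satisfies $k(\zeta b)(cy)^3=0$ almost everywhere.

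The zero set of $cy$ has measure zero. Indeed, repeated differentiation gives $cA^jy=0$ for all $j$ at almost every point of that set, which contradicts observability if its measure is positive. Controllability gives the same conclusion for $\zeta b$. Thus $k=0$ and $|y(L)|\le\|e^{AL}\|e\gamma<(e\gamma)^{-1}$, a contradiction.

\emph{3) The end map.} Apply the duty signal $k/K$, then the word of $S$ repeated $m-1$ times, and then the word of $e^\delta S$. Let $\Psi_\delta$ be the end map. It is odd, and it is smooth in $(x,\delta)$ near $x=0$. By \eqref{eq:S}, the linear part of $\varsigma\Psi_\delta$ is
\[
e^\delta(\xi\ell+E_m)\hat M,\qquad\hat M=\varsigma\nu^mM_k .
\]
The matrices $\hat M$ are uniformly bounded and $\ell\hat M\xi=1$. So $\xi\ell\hat M$ is a uniformly bounded projection of rank one.

Write $o(1)$ for terms that vanish as $m\to\infty$, uniformly in $T$. There is $\delta_0=o(1)$ such that the linear part has the simple eigenvalue $e^{\delta-\delta_0}$, and all its other eigenvalues are $o(1)$. The corresponding eigenvectors are $\tilde\xi=\xi+o(1)$ and $\tilde\ell=\ell\hat M+o(1)$, with $\tilde\ell\tilde\xi=1$.

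Set $\delta=\delta_0$. Extend $k$ and $\Phi$ to the whole signal, of duration $T'$, and put $y(t)=\Phi(t,0)\tilde\xi$ and $\zeta(t)=\varsigma\tilde\ell\,\Phi(T',t)$. An odd map has no quadratic terms. By variation of constants, the restriction of $\varsigma\Psi_{\delta_0}$ to its center manifold is therefore $a\mapsto a+\beta a^3+O(a^4)$, with
\begin{equation}\label{eq:beta}
\beta=\frac{\varphi'''(0)}{6K}\int_0^{T'}k\,(\zeta b)(cy)^3\,dt .
\end{equation}

\emph{4) The sign of $\beta$.} We have $y(0)=\xi+o(1)$ and $\zeta(T)=\varsigma\nu^m(\ell+o(1))$. Proposition \ref{pr:growth} and \eqref{eq:rhoT} give
\[
|y-y_*|\le o(1)e^{\rho t},\qquad|\zeta-\zeta_*|\le o(1)e^{-\rho t}
\]
on $[0,T]$. By \eqref{eq:bounds} and \eqref{eq:window}, we can fix $m$ so large that the part of the integral \eqref{eq:beta} over $[0,T]$ is at least
\[
\frac{\gamma_1}{2}\sum_{0\le j<T/L}e^{2\rho jL}.
\]
With $m$ fixed, \eqref{eq:rhoT} bounds the terms of this sum away from zero. So the sum tends to infinity with $T$. The part over $[T,T']$ stays bounded, because $T'-T$, $y(T)$ and $\zeta(T)$ do. Hence $\beta<0$ for large $T$.

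Fix such a $T$, and take $\delta$ slightly above $\delta_0$. By the reduction principle and the pitchfork bifurcation for odd maps \cite{kuznetsov}, every orbit of $\varsigma\Psi_\delta$ starting in some neighborhood $U$ of $0$ converges to $0$ or to one of two fixed points $\pm x_*\ne0$. The orbits converging to $0$ lie in its stable manifold, which has codimension one and measure zero. Since $\Psi_\delta$ is odd, its iterates agree with those of $\varsigma\Psi_\delta$ up to sign. Take $\Psi=\Psi_\delta$.
\end{proof}

\begin{theorem}\label{th:open}
Assume (A1)--(A3), and let $\Lambda$ be a selectable attractor, for instance a symmetric one. For every probability density of initial states and every $\eta>0$, there is a single word that takes the state into $\mathcal B(\Lambda)\cup\mathcal B(-\Lambda)$ with probability at least $1-\eta$. $\hfill\lrcorner$
\end{theorem}
\begin{proof}
For $\Lambda=\{0\}$, switch off. Otherwise take $\Psi$, $x_*$ and $U$ from Proposition \ref{pr:collect}, and a word $w$ that takes $x_*$ into the open set $\mathcal B(\Lambda)\cup\mathcal B(-\Lambda)$. By continuity and symmetry, $w$ works on a neighborhood $V$ of $\{\pm x_*\}$.

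Switch off until the state is in $U$ with probability greater than $1-\eta/3$. The state still has a density. Repeat the signal of $\Psi$ until the state is in $V$ with probability greater than $1-2\eta/3$, and then apply $w$. The resulting duty signal succeeds on a compact set of probability at least $1-\eta$. Proposition \ref{pr:pwm} gives a word that succeeds on the same set.
\end{proof}

Only the last part of the signal depends on the target, and only the lengths of the first two parts depend on the density and on $\eta$. Probability one is impossible if the density is positive and there is an attractor disjoint from $\pm\Lambda$, since an end map is a homeomorphism and sends an open set into that attractor's basin.

\section{Example: an attractor that cannot be selected}\label{sec:ex}
Take the RC controller and the plant
\[
C(s)=\frac{2}{s+1},\qquad P(s)=\frac14+\frac{8(s+2)}{s^2+s+30}.
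\]
The plant is strictly passive: it is stable, and $\Re P(j\omega)$ has the sign of $\omega^4-91\omega^2+2820>0$. The network is
\[
G(s)=\frac{2(s^2+s+30)}{(s+2)(s^2+s+62)},
\]
with the minimal realization
\[
A=\begin{bmatrix}-2&-8&0\\8&1&0\\0&0&-2\end{bmatrix},\qquad b=c^T=\begin{bmatrix}1\\0\\1\end{bmatrix}.
\]
Along \eqref{eq:lin}, the form $W=x_1^2+x_2^2-x_3^2$ satisfies
\begin{equation}\label{eq:W}
\tfrac12\dot W=(k-2)W+(3-k)x_2^2 .
\end{equation}
So for $K=3$, no controlled trajectory leaves the cone $W\ge0$. No attractor contained in $\{W<0\}$ is selectable.

Take \eqref{eq:phi} with $k_n=9$ and $I=1$, so that $K=3$. The state $x_e=(-1,8,31)^T/62$ satisfies $Ax_e+b=0$. Its output $15/31$ exceeds the saturation voltage $\sqrt2/3$. Hence $x_e$ is an equilibrium with Jacobian $A$, and it is an attractor. Since $W(x_e)<0$, it is not selectable.

The same can happen to a limit cycle, for another sigmoid satisfying (A2). The characteristic polynomial of $A+kbc$ is
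\[
s^3+(3-2k)s^2+(64-2k)s+124-60k .
\]
A complex pair crosses the imaginary axis transversally at the smaller root $k_H\approx0.97$ of $4k^2-74k+68$, while the third eigenvalue is negative. Since $k_H<31/15<3$, there is a smooth, odd, bounded $\varphi$ with $\varphi''<0$ on $(0,\infty)$ and
\[
\varphi'(0)=3,\qquad\varphi(1)=31/15,\qquad\varphi'(1)=k_H .
\]
Then $\frac{31}{15}x_e$ is an equilibrium at a Hopf point. Its first Lyapunov coefficient \cite{kuznetsov} is affine in $\varphi'''(1)$, with slope proportional to the nonzero crossing speed. Add to $\varphi$ a multiple of $(v-1)^3$, cut off on a short interval around $1$ and extended to an odd function. This makes the coefficient negative and preserves concavity. A small local change of $\varphi'(1)$ now creates an attracting limit cycle inside $\{W<0\}$.

Symmetry therefore cannot be dropped from Theorem \ref{th:sym}. Also, \eqref{eq:W} is a nonstrict form of \eqref{eq:lmi} with the gain-dependent rate $2-k$. The constant rate in Theorem \ref{th:dom} is what keeps a nonzero equilibrium in the leading plane.

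\section{CONCLUSIONS}
In the Lur'e model of the cross coupled controller, with a stable minimal network, the on/off switch gives access to every symmetric attractor from every nonzero state. Under strict $2$-dominance it gives access to every attractor, up to sign. For passive networks and the square law XCP, the selection can be made in open loop with arbitrarily high probability.

The proofs do not bound the number of switchings or the time they take, and they assume an ideal current source that can be switched arbitrarily fast. Bounds under a minimum dwell time would be needed for an implementation. A test for the selectability of asymmetric attractors outside the $2$-dominant class also remains open.

\end{document}
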